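# Integer Clusters and a Cube-Root Law in the Covariance Spectrum of Equispaced Fourier–Legendre Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression on $n$ equispaced points, the normalized covariance matrix of the first $N$ empirical Fourier–Legendre coefficients tends to the identity when $N$ is fixed. We study its spectrum when $N\le n$ and $T=N^2/n$ is large. The eigenvalues then cluster at the integers $0,1,2,\dots$. For fixed $a\in(0,1)$ we prove a two-term formula for the number of eigenvalues above $m+a$, uniform in the integer $m\ge0$, with an explicit logarithmic second term. For fixed $0<a<a'<1$, the number of eigenvalues with fractional part in $(a,a']$ has exact order $T^{1/3}$. We give consequences for confidence intervals under Gaussian errors.

**Keywords:** regression, Legendre polynomials, equispaced design, aliasing, Landau–Widom asymptotics, confidence interval.

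*Mathematics Subject Classification 2020.* 41A10 (Primary); 47B35, 62G08 (Secondary).

## 1. Introduction.

The adaptive regression estimate of (Ostrovsky E., Zelikov Y., 2007) is built from Riemann sums for Fourier–Legendre coefficients on $n$ equispaced points. Its truncation rule inspects coefficients with indices up to $2n/3$. The rule is motivated by the fact that coefficients with *fixed* indices are asymptotically uncorrelated and have equal variances. What does their covariance matrix look like over the whole range that the rule inspects?

Up to a scalar, this matrix is the Gram matrix of the Legendre polynomials on the grid. In (Demanet L., Townsend A., 2019) its extreme eigenvalues are bounded, in another normalization, for degrees up to about $\sqrt n/2$.

Beyond the order $\sqrt n$, a polynomial can be exponentially larger on the interval than on the grid (Coppersmith D., Rivlin T., 1992), (Rakhmanov E., 2007). This limits stable recovery (Platte R. et al., 2011). These results describe the worst polynomial and do not count the affected directions.

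The Christoffel–Darboux kernel is locally a sine kernel (Lubinsky D., 2009). In (Huang X., 2026) such local limits are applied to aliasing on lattices and to Runge instability. When the number $N$ of coefficients is proportional to $n$, the local limit and the theory of locally Toeplitz matrices (Tilli P., 1998) lead to the first term of the counting formula below, with error $o(n)$. We regard that much as an application of known tools.

Logarithmic second terms are classical for time and frequency limiting operators, whose eigenvalues cluster at $0$ and $1$ (Landau H., Widom H., 1980). A logarithmic eigenvalue density also occurs for differences of smoothed spectral projections (Pushnitski A., 2015). We borrow from this tradition the Mellin diagonalization and the passage from polynomial traces to counting functions. We know of no earlier second-order result for the present matrix.

**For $N\le n$ and large $N^2/n$, this paper finds two terms of the eigenvalue counting function between any two consecutive integers. It also shows that the sum of the squared distances from the eigenvalues to the integers has exact order $(N^2/n)^{1/3}$, with no logarithmic factor.**

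## 2. Statement of the problem. Notation. Conditions.

We observe $Y_j=f(x_j)+\xi_j$ at $x_j=-1+2j/n$, $j=1,\dots,n$. The errors are independent and centered, with variance $\sigma^2$. Let $P_k$ be the Legendre polynomials, let $L_k=\sqrt{k+1/2}\,P_k$, and put

$$\hat c_k=\frac2n\sum_{j=1}^nY_jL_k(x_j),\qquad \hat f=\sum_{k=0}^{N-1}\hat c_kL_k .$$

We use the mesh $2/n$ where Ostrovsky and Zelikov write $1/n$, and our $N$ is non-random. The covariance matrix of $(\hat c_k)_{k<N}$ is $(2\sigma^2/n)G$, where

$$G_{kl}=\frac2n\sum_{j=1}^nL_k(x_j)L_l(x_j),\qquad 0\le k,l<N. \tag{2.1}$$

If $f=\sum_{k<N}c_kL_k$, then also ${\bf E}\hat c=Gc$. Denote the eigenvalues of $G$ by $\lambda_1,\dots,\lambda_N$, and set

$$\mathcal N(t)=\#\{j:\lambda_j>t\},\qquad T=\frac{N^2}n,\qquad \kappa=\frac{2N}{\pi n}.$$

Throughout we assume the condition

$$(T):\qquad N\le n,\quad T\ge T_0,$$

where $T_0$ is an absolute constant fixed in Step 6. Define

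$$r(y)=\frac{N}{\pi\sqrt{y(n-y)}}\quad(0<y<n),\qquad \Phi(t)=\int_0^n(r(y)-t)_+\,dy .$$

Then $\Phi(0)=N$, and for $t\ge\kappa$, in particular for $t\ge1$,

$$\Phi(t)=n\left(\kappa\arcsin(\kappa/t)+\sqrt{t^2-\kappa^2}-t\right). \tag{2.2}$$

For integers $m\ge0$ and for $0<a<1$, put $\Lambda_m=\log\left(2+T/(m+1)^3\right)$ and

$$\Theta_0(a)=\log\frac{(1-a)^2}{a(2-a)},\qquad \Theta_m(a)=\log\frac{(1-a)^3(1+a)}{a^3(2-a)}\quad(m\ge1).$$

The constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, never depend on $n$, $N$, $m$ or the window index $k$ used below. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

Here is an informal explanation of the results. The number $r(y)$ is the local number of polynomial degrees of freedom per grid point. Near the node $y$, the sampled kernel resembles the Toeplitz matrix with entries $\sin(\pi r(j-l))/(\pi(j-l))$. Its symbol counts how often an interval of length $r$ covers a point when wrapped around a circle of length one, so the symbol is integer-valued.

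This approximation breaks down where $r$ crosses an integer $m$. The crossing occupies about $T/m^3$ nodes and produces about $\log(T/m^3)$ eigenvalues away from the integers. The sum of these logarithms over $m\le T^{1/3}$ has order $T^{1/3}$.

## 3. Formulation of the main results.

**Theorem A.** *For every $a\in(0,1)$ and $\varepsilon>0$ there is a constant $C(a,\varepsilon)$ such that, under $(T)$, for all integers $m\ge0$,*

$$\left|\,\mathcal N(m+a)-\big(\Phi(m)-\Phi(m+1)\big)-\frac{\Theta_m(a)}{2\pi^2}\Lambda_m\right|\le\varepsilon\Lambda_m+C(a,\varepsilon). \tag{3.1}$$

**Theorem B.** *Let $N\le n$. For all sufficiently large $T$,*

$$\sum_{j=1}^N\operatorname{dist}(\lambda_j,\mathbb Z)^2\asymp T^{1/3}. \tag{3.2}$$

*For fixed $0<a<a'<1$ and $T\ge T_1(a,a')$, with constants depending on $a,a'$,*

$$\#\{j:\ a<\lambda_j-\lfloor\lambda_j\rfloor\le a'\}\asymp T^{1/3}. \tag{3.3}$$

Let $d_m$ be the number of eigenvalues in $(m-1/2,m+1/2]$.

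**Corollary 1.** *If $N\le n$ and $T\to\infty$, then for each fixed $m\ge2$*

$$d_0=\Phi(1)+\frac{\log3}{2\pi^2}\log T+o(\log T),$$

$$d_m=\Phi(m-1)-2\Phi(m)+\Phi(m+1)+o(\log T).$$

*If also $N/n\to0$, then*

$$d_0\sim\frac{2T}{\pi^2},\qquad N-d_1\sim\frac{3T}{\pi^2},\qquad d_m\sim\frac{4T}{\pi^2(m^3-m)} .$$

This follows from Theorem A with $a=1/2$, since (2.2) gives $\Phi(t)\sim2T/(\pi^2t)$ for fixed $t\ge1$ as $\kappa\to0$. Thus, for $\sqrt n\ll N\ll n$, the map $f\mapsto{\bf E}\hat f$ on polynomials of degree less than $N$ nearly erases about $2T/\pi^2$ directions. It nearly doubles a third as many, nearly triples a twelfth as many, and so on. For $N=n$ we get $d_0/n\to0.210\ldots$.

**Remark 1.** The fractional part $a$ is fixed, so the sizes of the exponentially small eigenvalues are not determined here. We also do not prove that the quantities in Theorem B have limits after division by $T^{1/3}$.

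**Remark 2.** For fixed $\sigma$ and the smoothness assumed by Ostrovsky and Zelikov, the optimal truncation level is $o(\sqrt n)$. Our results concern the larger indices that their rule searches, and they neither confirm nor refute their rate theorems.

## 4. Proofs.

**STEP 1. The kernel.** Put $x=1-2y/n=\cos\theta$. The design becomes $y=0,1,\dots,n-1$, and

$$N\theta'(y)=\pi r,\qquad (N\sin\theta)^{-1}=\pi r/(2T).$$

Let $\mathcal P\subset L_2(0,n)$ be the space of polynomials of degree less than $N$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$, with kernel $K$. Define $V:\mathcal P\to\mathbb C^{n-1}$ by $Vp=(p(j))_{j=1}^{n-1}$. Since $K(0,0)=T$, in the Legendre basis

$$G=V^*V+T\,ee^*,\qquad |e|=1. \tag{4.1}$$

We work with $M=VV^*=(K(j,l))_{j,l=1}^{n-1}$. By interlacing, for $t>0$ the number of eigenvalues of $M$ above $t$ differs from $\mathcal N(t)$ by at most one. Functions of $y$ will also denote the corresponding multiplication operators and diagonal matrices.

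Set

$$U_\pm=\tfrac12\sqrt{\pi N}\,(P_{N-1}\pm P_N),\qquad w=\Big(\frac{n-y}y\Big)^{1/4},\qquad u=\frac{U_+}w,\qquad v=wU_- .$$

The differentiation formulas for Legendre polynomials give $dU_+/dy=-NU_-/y$ and $dU_-/dy=NU_+/(n-y)$. The Christoffel–Darboux formula becomes

$$K(y,z)=\frac{v(y)u(z)\frac{w(z)}{w(y)}-u(y)v(z)\frac{w(y)}{w(z)}}{\pi(y-z)},\qquad K(y,y)=r\,(u^2+v^2). \tag{4.2}$$

In terms of Jacobi polynomials, $P_{N-1}+P_N=(1+x)P^{(0,1)}_{N-1}$ and $P_{N-1}-P_N=(1-x)P^{(1,0)}_{N-1}$. The classical Jacobi asymptotics (Szegő G., 1975, Theorems 7.32.2 and 8.21.13) therefore give, uniformly on $(0,n)$,

$$|u-\cos\varphi|+|v-\sin\varphi|\le C\min(1,r/T),\qquad \varphi=N\theta-\pi/4. \tag{4.3}$$

**Lemma 1.** *There is an absolute constant $b\ge1$ such that, for $2\le N\le n$ and $T\ge1$,*

$$\|M-r\|\le b,\qquad \sup_y\Big|\int_0^y\big(K(z,z)-r(z)\big)dz\Big|\le C. \tag{4.4}$$

**Proof.** At the nodes $r^2\le T$, so $K(j,j)-r(j)=O(r(j)^2/T)=O(1)$.

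Let $H_{jl}=1/(\pi(j-l))$ for $j\ne l$, and $H_{jj}=0$. Hilbert's inequality says that $\|H\|\le1$. By (Hunt R. et al., 1973), $\|wHw^{-1}\|$ and $\|w^{-1}Hw\|$ are bounded in terms of the supremum, over integer intervals, of the product of the averages of $w^2$ and $w^{-2}$. Our $w^2$ is comparable to a power weight with exponent $\pm1/2$ on each half of the grid. After extension to $\mathbb Z$ by reflections, it satisfies this condition uniformly in $n$. Since $u,v$ are bounded, (4.2) gives the first bound.

For the second bound, the differential equations read

$$\frac{du}{d\theta}=-Nv+\frac u{2\sin\theta},\qquad \frac{dv}{d\theta}=Nu-\frac v{2\sin\theta}.$$

Hence $d(u^2+v^2)=(N\sin\theta)^{-1}d(uv)$. Also $\int_0^\pi(u^2+v^2)d\theta=\pi$, because $\operatorname{tr}\Pi=N$. With $\theta_0=\theta(y)$ and $\Gamma(\theta)=\min(\theta,\theta_0)-\theta\theta_0/\pi$, the integral in (4.4) equals

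$$\frac N\pi\int_0^\pi\Gamma'\,(u^2+v^2)\,d\theta=-\frac1\pi\int_0^\pi\frac{\Gamma}{\sin\theta}\,d(uv).$$

The function $\Gamma/\sin\theta$ is unimodal and lies in $[0,1]$. One more integration by parts finishes the proof. ∎

**STEP 2. Localization.** Write $A\equiv A'$ if $\|A-A'\|_1\le C$. A *bump of scale $s$* is a function $F((\cdot-y_0)/s)$, in one or several variables, where $F$ ranges over a bounded subset of $C_c^\infty$ independent of the parameters. A *test function* is a smooth real function $g$ such that $g'(\lambda)=\int e^{it\lambda}d\nu(t)$ for a finite complex measure $\nu$.

**Lemma 2.**

*(i) Let $S$ be bounded, and let the commutator $[S,(y-\zeta)^{-1}]$ have rank at most two for every non-real $\zeta$. Then $\|[S,F]\|_1\le C\|S\|$ for a bump $F$ of any scale.*

*(ii) If $F$ is a bump of scale $s\ge1$ in two variables, the kernel $F/s$ has trace norm $O(1)$, both on $L_2(\mathbb R)$ and on $\ell_2(\mathbb Z)$.*

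*(iii) For Hermitian matrices $A,A'$, a matrix $J$ with $\|J\|\le1$, and a test function $g$,*

$$|\operatorname{tr}JJ^*g(A)-\operatorname{tr}J^*Jg(A')|\le|\nu|(\mathbb R)\,\|AJ-JA'\|_1 .$$

**Proof.** (i) Put $\tilde F(y+it)=(F(y)+itF'(y))\vartheta(t/s)$, where $\vartheta\in C_c^\infty$ equals one near zero. By the Cauchy–Pompeiu (Helffer–Sjöstrand) formula, $F(y)$ is the area integral of $\pi^{-1}\bar\partial\tilde F(\zeta)(y-\zeta)^{-1}$. The rank condition gives

$$\|[S,(y-\zeta)^{-1}]\|_1\le4\|S\|/|\operatorname{Im}\zeta|.$$

The area integral of $|\bar\partial\tilde F|/|\operatorname{Im}\zeta|$ is bounded and does not depend on $s$.

(ii) Expand $F$ in a Fourier series on a larger square and multiply by a product cutoff. This gives a combination, with absolutely summable coefficients, of rank-one kernels of trace norm $O(s)$.

(iii) Duhamel's formula gives $\|e^{itA}J-Je^{itA'}\|_1\le|t|\,\|AJ-JA'\|_1$. Insert this into $g(\lambda)=g(0)+\int(e^{it\lambda}-1)(it)^{-1}d\nu(t)$, multiply by $J^*$, and take traces. ∎

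By (4.2), part (i) applies to $M-r$ and to $\Pi$.

For $\rho\ge0.7$ the equation $r(y)=\rho$ has one solution in $(0,n/2)$, namely

$$y_\rho=\frac{2T}{\pi^2\rho^2\big(1+\sqrt{1-\kappa^2/\rho^2}\big)} .$$

Since $\kappa\le2/\pi<0.7$, we have uniformly

$$y_\rho\asymp T\rho^{-2},\qquad -\partial_\rho y_\rho\asymp T\rho^{-3},\qquad |\partial_\rho^py_\rho|\le C_pT\rho^{-2-p}. \tag{4.5}$$

This provides two kinds of cutoffs.

- Let $F$ be a bump of scale $\delta\le C\rho$, supported in $[\rho,C\rho]$, where $\rho\ge0.7$. Then $F(r)$ is a sum of two mirror-image bumps of scale $T\delta/\rho^3$.
- Let $F$ be a fixed smooth function that vanishes on $(-\infty,0.7]$ and equals one near $+\infty$, and let $\rho\ge1$. After even extension across the endpoints, $F(r/\rho)$ is a sum of two bumps of scale $T/\rho^2$.

If $\omega$ is one of these cutoffs, one of their halves, or one minus such a function, then

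$$[M,\omega]\equiv0,\qquad[\Pi,\omega]\equiv0. \tag{4.6}$$

Fix smooth functions $0\le\eta,\tilde\eta\le1$. Let $\eta$ equal one on $[-0.1,0.8]$, vanish outside $[-0.2,0.9]$, and satisfy $\sum_{k\in\mathbb Z}\eta(t-k)^2=1$. Let $\tilde\eta$ equal one on $[-0.2,0.9]$ and have support in $(-0.3,0.95)$. Define the *windows*

$$\chi_k=\eta(r-k),\qquad\tilde\chi_k=\tilde\eta(r-k),\qquad\text{so that}\quad\sum_{k\ge0}\chi_k^2=1 .$$

Finally, let $\bar g$ be the piecewise linear interpolant of $g$ at the integers.

**STEP 3. The central window.**

**Lemma 3.** *For $F=\chi_0^2$ and for $F=\tilde\chi_0^2$ we have $V^*FV\equiv\Pi F\Pi$ on $\mathcal P$. For each fixed test function $g$ with $g(0)=0$,*

$$\operatorname{tr}\chi_0^2g(M)=\int\chi_0^2\,\bar g(r)\,dy+O(1).$$

**Proof.** For $p_1,p_2\in\mathcal P$ let $h(\zeta)=p_1(\zeta)\overline{p_2(\bar\zeta)}$. Poisson summation gives

$$\sum_jF(j)h(j)-\int Fh=\sum_{l\ne0}\int Fh_l,\qquad h_l(\zeta)=h(\zeta)e^{2\pi il\zeta}.$$

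Two integrations by parts give

$$\int Fh_l=-\int F''(y)\int_0^\infty t\,h_l(y+it\operatorname{sgn}l)\,dt\,dy.$$

The form $(p_1,p_2)\mapsto h(\zeta)$ has rank one and trace norm $K(\zeta,\bar\zeta)$. For complex $\theta$ we have $|P_k(\cos\theta)|\le e^{k|\operatorname{Im}\theta|}$, and $|\theta'(y+it)|\le\theta'(y)$. Hence

$$K(y+it,y-it)\le Te^{2\pi r(y)|t|}.$$

On the support of $F''$ we have $r\le0.95$, and $\int|F''|\le C/T$ by (4.5). Therefore

$$\|V^*FV-\Pi F\Pi\|_1\le C\int_0^\infty\frac{te^{1.9\pi t}}{e^{2\pi t}-1}\,dt\le C.$$

Put $A=\tilde\chi_0M\tilde\chi_0$, $W=V^*\tilde\chi_0^2V$ and $W_0=V^*\chi_0^2V$. Their norms are at most $1+b$. By (4.6), $M\chi_0\equiv\chi_0A$. With $g_1(\lambda)=g(\lambda)/\lambda$, Lemma 2(iii) gives

$$\operatorname{tr}\chi_0^2g(M)=\operatorname{tr}\chi_0^2g(A)+O(1)=\operatorname{tr}g_1(W)W_0+O(1).$$

Moreover,

$$(W-I)W_0\equiv\Pi(\tilde\chi_0^2-1)\Pi\chi_0^2\Pi\equiv0 .$$

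Since $(g_1(\lambda)-g_1(1))/(\lambda-1)$ is bounded on $[0,1+b]$, we get $g_1(W)W_0\equiv g(1)W_0$. Finally, by (4.4),

$$\operatorname{tr}W_0=\int\chi_0^2K(y,y)\,dy+O(1)=\int\chi_0^2r\,dy+O(1),$$

and $\bar g(r)=g(1)r$ for $r\le1$. ∎

**STEP 4. A model for one crossing.** On $L_2(\mathbb R,dq)$ consider the operator with kernel

$$B(q,q')=\frac{\sin((q^2-q'^2)/2)}{\pi(q-q')}.$$

Write $\Delta g(t)=g(t)+g(-t)-2g(0)$ and

$$\mathcal U(g)=\int_0^1\frac{\Delta g(t)-t^2\Delta g(1)}{t(1-t^2)}\,dt .$$

**Lemma 4.** *Let $\ell\ge1$, and let $\chi$ be a real bump of scale $\sqrt\ell$ that equals one for $|q|\le c\sqrt\ell$. For each fixed polynomial $g$ with $g(0)=0$,*

$$\operatorname{tr}\chi^2g(B)=\frac1\pi\int\chi^2|q|\,g(\operatorname{sgn}q)\,dq+\frac{\log\ell}{2\pi^2}\,\mathcal U(g)+O(1). \tag{4.7}$$

**Proof.** Let $D=-i\,d/dq$, $X=(q-D)/\sqrt2$ and $\Xi=(q+D)/\sqrt2$. The operator $\operatorname{sgn}D$ has kernel $i/(\pi(q-q'))$, and $e^{\mp iq^2/2}De^{\pm iq^2/2}=D\pm q$. Hence

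$$B=\tfrac12(\operatorname{sgn}X+\operatorname{sgn}\Xi).$$

The operator $Z=\frac12(\operatorname{sgn}X-\operatorname{sgn}\Xi)$ satisfies $BZ=-ZB$ and $B^2+Z^2=I$. These are the identities for a pair of projections used in (Avron J. et al., 1994). Lemma 2(i) applies to $B$ and $Z$. In particular, $\chi^2B=\chi B\chi+\chi[\chi,B]$ is of trace class. We check (4.7) on a basis.

*The case $g=\lambda$.* Use $B(q,q)=q/\pi$ and $\mathcal U(g)=0$.

*The case $g=\lambda^2$.* Again $\mathcal U(g)=0$, and

$$B^2(q,q)=\int\frac{1-\cos(2qt+t^2)}{2\pi^2t^2}dt=\frac{|q|}\pi+\operatorname{Re}\int e^{2iqt}\,\frac{1-e^{it^2}}{2\pi^2t^2}\,dt.$$

The last term, integrated against $\chi^2$, is bounded by a constant times the $L_1$ norm of the Fourier transform of $\chi^2$. That norm is $O(1)$.

*The case $g=\lambda^p(1-\lambda^2)$, $p$ odd.* Both main terms vanish. Also

$$\operatorname{tr}\chi^2B^pZ^2=-\operatorname{tr}\chi^2ZB^pZ=-\operatorname{tr}Z\chi^2B^pZ+O(1)=-\operatorname{tr}\chi^2B^pZ^2+O(1),$$

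so this trace is $O(1)$.

*The case $g=\lambda^{2p}(1-\lambda^2)$, $p\ge1$.* The first main term vanishes and $\mathcal U(g)=1/p$. The pair $(X,\Xi)$ is unitarily equivalent to $(q,D)$. Put

$$\Omega=\tfrac12(X\Xi+\Xi X)=\tfrac12(q^2-D^2).$$

In the representation where $X$ is multiplication, $\Omega$ is diagonalized on each half-line by $|X|^{-1/2+is}$, with eigenvalue $s$. The anticommutator of $\operatorname{sgn}X$ and $\operatorname{sgn}\Xi$ is twice the difference of the compressions of $\operatorname{sgn}\Xi$ to the two half-lines. Since

$$\frac i\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{t^{-1/2+is}}{1-t}\,dt=\tanh\pi s,$$

the anticommutator equals $2\tanh\pi\Omega$. Thus $B^2=\mu(\Omega)$, where $\mu(s)=(1+e^{-2\pi s})^{-1}$. It follows that $g(B)=h(\Omega)$, with $h=\mu^p(1-\mu)$ and $\int h=1/(2\pi p)$.

Write $h(s)=\int\hat h(t)e^{its}dt$. Shifting the contour by $\pm i/4$ gives $|\hat h|+|\hat h'|\le Ce^{-|t|/4}$. By Mehler's formula, $e^{it\Omega}$ has kernel

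$$(2\pi i\sinh t)^{-1/2}\exp\Big(i\,\frac{(q^2+q'^2)\cosh t-2qq'}{2\sinh t}\Big).$$

So $h(\Omega)$ has a bounded continuous kernel. The substitution $z=\tanh(t/2)$ gives

$$h(\Omega)(q,q)=\int_{-1}^1(\pi iz)^{-1/2}\alpha(z)e^{iq^2z}dz,\qquad \alpha(z)=\frac{\hat h(2\operatorname{artanh}z)}{\sqrt{1-z^2}},$$

where $|\alpha|\le C(1-|z|)^{-1/4}$ and $|\alpha'|\le C(1-|z|)^{-5/4}$.

Let $|q|\ge2$. The constant $\alpha(0)$ contributes $2\alpha(0)/|q|+O(q^{-2})$, by Fresnel's integral. For $\alpha-\alpha(0)$, estimate directly where $1-|z|<q^{-2}$ and integrate by parts once elsewhere. This contributes $O(|q|^{-3/2})$. As $\alpha(0)=1/(4\pi^2p)$,

$$h(\Omega)(q,q)=\frac1{2\pi^2p|q|}+O(|q|^{-3/2}).$$

Integration against $\chi^2$ gives $\log\ell/(2\pi^2p)+O(1)$. ∎

**STEP 5. Reduction of a window to the model.**

**Lemma 5.** *Let $k\ge1$ and $\ell=T/k^3\ge1$. Let $g$ be a test function and $g_k=g(k+\cdot)$. For every $\varepsilon>0$,*

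$$\Big|\operatorname{tr}\chi_k^2g(M)-\int\chi_k^2\,\bar g(r)\,dy-\frac{\log\ell}{\pi^2}\,\mathcal U(g_k)\Big|\le\varepsilon\log\ell+C(g_k,\varepsilon).$$

**Proof.** The two halves of the window contribute equally, by the symmetry $y\mapsto n-y$. Let $\chi,\tilde\chi$ be the left halves of $\chi_k,\tilde\chi_k$. They are bumps of scale $\ell$.

*(a) Extracting the integer.* For a smooth function $\psi$ put

$$S_\psi(y,z)=\frac{\sin(\psi(y)-\psi(z))}{\pi(y-z)},\qquad S_\psi(y,y)=\frac{\psi'(y)}\pi .$$

On the window, $n-y\ge y\asymp T/k^2\ge\ell$. Therefore

$$\tilde\chi(y)\tilde\chi(z)\,\frac{(w(y)/w(z))^{\pm1}-1}{y-z}$$

is $\ell^{-1}$ times a bump of scale $\ell$. Deleting the diagonal of a matrix at most doubles its trace norm. So, by Lemma 2(ii), we may remove the weights from the off-diagonal part of $\tilde\chi M\tilde\chi$ at a cost of $O(1)$ in trace norm.

Next replace $u,v$ by $\cos\varphi,\sin\varphi$. By (4.3) and $\|H\|\le1$, this costs $O(\ell k/T)$ off the diagonal and $O(\ell k^2/T)$ on it. Both are $O(1)$, so

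$$\tilde\chi M\tilde\chi\equiv\tilde\chi S_\varphi\tilde\chi .$$

Put $\psi=\varphi-\pi ky$ and $\Sigma=\operatorname{diag}((-1)^{kj})$. On the integers there is the exact identity

$$S_\varphi=kI+\Sigma S_\psi\Sigma. \tag{4.8}$$

Let $A$ be the matrix $\tilde\chi S_\psi\tilde\chi$. On the window $|\psi'|=\pi|r-k|\le0.95\pi$, so Hilbert's inequality gives $\|A\|\le2$. By (4.6) and (4.8),

$$M\chi\equiv\chi\tilde\chi M\tilde\chi\equiv\chi(kI+\Sigma A\Sigma).$$

Lemma 2(iii) with $J=\chi\Sigma$ yields

$$\operatorname{tr}\chi^2g(M)=\operatorname{tr}\chi^2g_k(A)+O(1). \tag{4.9}$$

*(b) From sums to integrals.* By (4.5),

$$\psi(y)=\psi(y_k)+\ell\,\Psi(\tau),\qquad\tau=(y-y_k)/\ell,$$

where $\Psi$ is uniformly smooth, $\Psi(0)=\Psi'(0)=0$ and $-\Psi''\asymp1$. Let $\mathcal A$ be the integral operator on $L_2(\mathbb R)$ with the same kernel as $A$. We claim that, for each fixed $p\ge1$,

$$\operatorname{tr}\chi^2A^p=\operatorname{tr}\chi^2\mathcal A^p+O(1). \tag{4.10}$$

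The left side is a sum over $\mathbb Z^p$, and the trace on the right is the corresponding integral. In each factor write

$$S_\psi(y,z)=\frac{\psi(y)-\psi(z)}{2\pi(y-z)}\int_{-1}^1e^{is(\psi(y)-\psi(z))}ds,$$

and apply Poisson summation. For fixed $s_1,\dots,s_p$, the term with frequency $\mathbf l\in\mathbb Z^p$ has a bump of scale $\ell$ as its amplitude. Its phase is

$$\sum_{j=1}^p\big((s_j-s_{j-1})\psi(z_j)-2\pi l_jz_j\big),\qquad s_0=s_p.$$

If $\mathbf l\ne0$, choose $j$ with $|l_j|$ maximal. The derivative of the phase in $z_j$ has modulus at least $2\pi|l_j|-1.9\pi\ge0.1\pi|l_j|$. Integrating by parts $p+1$ times bounds the term by $C\ell^p(\ell|\mathbf l|)^{-p-1}$. Summing over $\mathbf l\neq0$ proves (4.10).

*(c) Making the phase quadratic.* Put

$$q=-\sqrt\ell\,\tau\sqrt{-2\Psi(\tau)/\tau^2},\qquad\text{so that}\quad\psi=\psi(y_k)-q^2/2 .$$

The map $\tau\mapsto q/\sqrt\ell$ is a decreasing diffeomorphism, uniformly smooth together with its inverse. Write $y=\beta(q)$. The unitary change of variables turns the kernel of $\mathcal A$ into

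$$\tilde\chi(\beta(q))\,\tilde\chi(\beta(q'))\,\frac{\sin((q^2-q'^2)/2)}\pi\cdot\frac{|\beta'(q)\beta'(q')|^{1/2}}{\beta(q')-\beta(q)} .$$

The last fraction is $(q-q')^{-1}$ plus $\ell^{-1/2}$ times a uniformly smooth function of $(q,q')/\sqrt\ell$. The sine is a combination of two products of unimodular functions of one variable. Lemma 2(ii) therefore gives $\mathcal A\equiv\tilde\chi B\tilde\chi$ in the variable $q$. Lemma 2(i) gives $\chi^2(\tilde\chi B\tilde\chi)^p\equiv\chi^2B^p$.

Now apply Lemma 4, using $\pi^{-1}|q\,dq|=|r-k|\,dy$ and $\operatorname{sgn}q=\operatorname{sgn}(r-k)$. For every fixed polynomial $h$,

$$\operatorname{tr}\chi^2h(A)=\int\chi^2\,\bar h(r-k)\,dy+\frac{\log\ell}{2\pi^2}\,\mathcal U(h)+O(1). \tag{4.11}$$

The constant term of $h$ is covered by $\sum_j\chi(j)^2=\int\chi^2+O(1)$.

*(d) Approximation.* Let $\varpi=(\lambda^3-\lambda)^2$. By Hermite interpolation, $g_k=h_0+\varpi h_1$ on $[-2,2]$, with $h_0$ a polynomial and $h_1$ continuous. Choose a polynomial $h_2$ within $\varepsilon$ of $h_1$ on $[-2,2]$, and put $h_\pm=h_0+\varpi(h_2\pm\varepsilon)$.

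Then $h_-\le g_k\le h_+$ on $[-2,2]$, and the three functions agree at $0,\pm1$. Also

$$|\mathcal U(h_\pm)-\mathcal U(g_k)|\le2\varepsilon\,\mathcal U(\varpi)=\varepsilon .$$

The functional $h\mapsto\operatorname{tr}\chi^2h(A)$ is monotone, so (4.9) and (4.11) prove the lemma. ∎

**STEP 6. Proof of Theorem A.** Fix an integer $k_0\ge4(b+1)$ and put $T_0=k_0^3(2b+3)^3$.

Suppose first that $T<k_0^3(m+1)^3$. Then $m>2b+2$ and $\Lambda_m=O(1)$. By (4.4) and Weyl's inequality, $\mathcal N(m+a)$ lies within $O(1)$ of the interval $[2y_{m+1+b},\,2y_{m-b}]$. This interval contains $\Phi(m)-\Phi(m+1)$ and has length $O(T/m^3)=O(1)$. So (3.1) holds.

Now let $T\ge k_0^3(m+1)^3$, so that $T/k^3\ge1$ for $1\le k\le m+k_0$. The distant windows must contribute only $O(1)$ in total. We prove

$$\|1_{\{M\le m+1\}}1_{\{r\ge m+k_0\}}\|_2\le C, \tag{4.12}$$

and, if $m>4k_0$,

$$\|1_{\{M\ge m\}}1_{\{r\le m-k_0\}}\|_2\le C. \tag{4.13}$$

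Let $\delta\ge k_0$, and let $\omega$ be a cutoff satisfying (4.6) and supported where $r\ge m+\delta/2$. The matrix $M'=M+(m+\delta/2-r)_+$ satisfies

$$M'\ge m+1+\delta/4,\qquad M\omega-\omega M'=[M,\omega].$$

Taking matrix elements between eigenvectors of $M$ and $M'$ gives

$$\|1_{\{M\le m+1\}}\,\omega\|_2\le4\|[M,\omega]\|_2/\delta\le C/\delta.$$

Fix a smooth $F$ that equals one on $[1,2]$ and is supported in $[1/2,3]$. Take $\omega=F((r-m)/\delta)$ with $\delta=2^jk_0$, $j\ge0$, and sum the squared bounds. This gives (4.12).

For (4.13), use cutoffs supported where $r\le m-\delta/2$, and take $M'=M-(r-m+\delta/2)_+\le m-\delta/4$. The cutoffs $F((m-r)/\delta)$ with $\delta=2^jk_0\le m/4$ cover $3m/4\le r\le m-k_0$. The rest is covered by one smooth function of $r/m$, equal to one for $r\le3m/4$ and to zero for $r\ge7m/8$. For it we take $\delta=m/4$. This proves (4.13).

Let $g(\lambda)=g_*(\lambda-m)$, where $g_*$ rises smoothly from $0$ to $1$ inside a compact subinterval of $(0,1)$. Apply Lemmas 3 and 5 to the windows $|k-m|\le k_0$ if $m>4k_0$, and to the windows $0\le k\le m+k_0$ otherwise. Only a fixed finite family of functions $g_k$ occurs. For those windows with $k\ge1$, we have $\log(T/k^3)=\Lambda_m+O(1)$.

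On the remaining windows, (4.12) and (4.13) let us replace $g(M)$ by $I$ above and by $0$ below, with total error $O(1)$. The upper cutoff $\sum_{k>m+k_0}\chi_k^2$ has bounded variation, so its sum over the nodes is its integral plus $O(1)$. The main terms therefore add up to

$$\int_0^n\bar g(r)\,dy=\int_0^n\min\big(1,(r-m)_+\big)\,dy=\Phi(m)-\Phi(m+1).$$

The coefficient $\mathcal U(g_k)$ vanishes unless $k=m$ or $k=m+1$. Direct integration gives

$$\mathcal U(1_{\{t>a\}})=\frac12\log\frac{1-a^2}{a^2},\qquad \mathcal U(1_{\{t>a-1\}})=\frac12\log\frac{(1-a)^2}{a(2-a)} .$$

When $m=0$ the first of these is absent, by Lemma 3. Averaging against $g_*'$, we obtain for every $\varepsilon>0$

$$\Big|\operatorname{tr}g(M)-\Phi(m)+\Phi(m+1)-\frac{\Lambda_m}{2\pi^2}\int_0^1\Theta_m\,g_*'\Big|\le\varepsilon\Lambda_m+C(g_*,\varepsilon).$$

Enclose $1_{\{t>a\}}$ between two such functions $g_*$ that rise close to $a$. There are only two distinct functions $\Theta_m$, and both are continuous. Together with the interlacing from Step 1, this proves (3.1). ∎

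**STEP 7. Proof of Theorem B.** Both functions $\Theta_m$ are strictly decreasing. Theorem A with small $\varepsilon$ gives

$$\mathcal N(m+a)-\mathcal N(m+a')\ge c\Lambda_m-C.$$

The right side is at least one whenever $m+1\le c'T^{1/3}$. This proves the lower bound in (3.3), and hence the lower bound in (3.2).

For the upper bounds take the test function $g(\lambda)=\sin^2\pi\lambda$, and let $k_1=\lfloor T^{1/3}\rfloor$. Here $\bar g=0$, and $g_k=g$ for all $k$. By Lemmas 3 and 5,

$$\operatorname{tr}g(M)\le C+C\sum_{k=1}^{k_1}\Big(1+\log\frac T{k^3}\Big)+\#\{j:r(j)>k_1\}\le CT^{1/3}.$$

By (4.4) and (4.5), $\mathcal N(k_1)\le CT^{1/3}$. The function $g1_{[0,k_1]}$ has total variation $2k_1$, and the counting functions of $G$ and $M$ differ by at most one. Hence $\operatorname{tr}g(G)\le CT^{1/3}$. Since $g(\lambda)\ge4\operatorname{dist}(\lambda,\mathbb Z)^2$, both upper bounds follow. ∎

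## 5. Confidence intervals.

In this section the errors are Gaussian, with known $\sigma>0$. We call a quantity *nominal* if it is computed as though $G$ were the identity.

Suppose first that $f=\sum_{k<N}c_kL_k$. The least squares confidence interval for a contrast $\langle z,c\rangle$, $z\ne0$, has its nominal length multiplied by $\langle G^{-1}z,z\rangle^{1/2}/|z|$. The min–max principle and Theorem A give the following.

**Corollary 2.** *Fix $a\in(0,1)$, and let $N\le n$ and $T\to\infty$. The largest dimension of a space of contrasts on which this factor is less than $a^{-1/2}$ equals*

$$\mathcal N(a)=N-\Phi(1)+\frac{\log T}{2\pi^2}\log\frac{(1-a)^2}{a(2-a)}+o(\log T).$$

So the grid loses about $\Phi(1)\asymp T$ contrasts. Accepting intervals that are longer by any fixed factor recovers only $O(\log T)$ of them.

Now let $f$ be arbitrary, and consider the normalized stochastic error

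$$S=\frac n{2\sigma^2}\int_{-1}^1(\hat f-{\bf E}\hat f)^2dx .$$

Its nominal law is chi-square with $N$ degrees of freedom.

**Theorem C.** *Let $N\le n$ and $T\to\infty$.*

*(i) We have $S=\sum_{m\ge1}mS_m+R$, where the $S_m$ are independent chi-square variables with $d_m$ degrees of freedom, and ${\bf Var}\,R\asymp T^{1/3}$.*

*(ii) If $N^{3/2}/n\to\gamma<\infty$, then $(S-N)/\sqrt N$ converges in law to $\sqrt2\,\zeta_1+\gamma\zeta_2^2$, where $\zeta_1,\zeta_2$ are independent standard normal variables. If $N^{3/2}/n\to\infty$, then $(S-N)/\sqrt N\to+\infty$ in probability.*

**Proof.** In an eigenbasis of $G$ we have $S=\sum_j\lambda_j\epsilon_j^2$, with independent standard normal $\epsilon_j$. Rounding each $\lambda_j$ to the nearest integer and using (3.2) gives (i).

For (ii), split $V^*V-I$ using $\chi_0^2$ and $1-\chi_0^2$. The first part has trace norm $O(1)$, by Lemma 3. The second is a difference of two positive operators, each of trace $O(T)$ by (4.2) and (4.5). Since $\|V^*V\|\le C\sqrt T$, it follows that

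$$\|V^*V-I\|_2^2\le CT^{3/2}.$$

Also, by (4.2) and (4.3),

$$\operatorname{tr}V^*V=\sum_{j=1}^{n-1}\big(r(j)+O(r(j)^2/T)\big)=N+O(\sqrt T+\log n).$$

In law, $S=\langle G\epsilon,\epsilon\rangle$ for a standard normal vector $\epsilon\in\mathbb R^N$. By (4.1),

$$\langle G\epsilon,\epsilon\rangle=|\epsilon|^2+T\langle e,\epsilon\rangle^2+O_{\bf P}(T^{3/4}+\log n).$$

Finally, $T/\sqrt N=N^{3/2}/n$ and $\log n=o(\sqrt N)$. The central limit theorem for the components of $\epsilon$ orthogonal to $e$ gives (ii). ∎

In this range, therefore, the nominal chi-square ball for ${\bf E}\hat f$ has asymptotically correct coverage exactly when $N=o(n^{2/3})$. Its failure beyond that order is caused by the node $x=1$. The integer clusters do not depend on that node: by the same interlacing argument, Theorems A and B also hold when the grid contains both endpoints or neither.

## References

Avron J., Seiler R., Simon B. The index of a pair of projections. *J. Funct. Anal.*, 1994, v. 120, 220–237.

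Coppersmith D., Rivlin T.J. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 1992, v. 23, 970–983.

Demanet L., Townsend A. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019, v. 19, 297–331. arXiv:1605.09601.

Huang X. Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844, 2026.

Hunt R., Muckenhoupt B., Wheeden R. Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Amer. Math. Soc.*, 1973, v. 176, 227–251.

Landau H.J., Widom H. Eigenvalue distribution of time and frequency limiting. *J. Math. Anal. Appl.*, 1980, v. 77, 469–481.

Lubinsky D.S. A new approach to universality limits involving orthogonal polynomials. *Ann. of Math.*, 2009, v. 170, 915–939.

Ostrovsky E., Zelikov Y. Adaptive optimal nonparametric regression and density estimation based on Fourier–Legendre expansion. arXiv preprint, June 2007.

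Platte R.B., Trefethen L.N., Kuijlaars A.B.J. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.*, 2011, v. 53, 308–318.

Pushnitski A. The spectral density of a difference of spectral projections. *Comm. Math. Phys.*, 2015, v. 338. arXiv:1409.1728.

Rakhmanov E.A. Bounds for polynomials with a unit discrete norm. *Ann. of Math.*, 2007, v. 165, 55–88.

Szegő G. *Orthogonal Polynomials.* 4th ed., Amer. Math. Soc., Providence, 1975.

Tilli P. Locally Toeplitz sequences: spectral properties and applications. *Linear Algebra Appl.*, 1998, v. 278, 91–120.
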